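\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Monotone Operator Learning for First-Order Hamilton--Jacobi--Bellman Equations: Algebraic Generalization over Mat\'ern Terminal Functions without Capacity Control}
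\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural operator for an optimal control problem is trained on finitely many terminal functions and then used on new ones. We show that the comparison principle is enough to justify this step. Consider a finite-horizon deterministic problem with bounded Lipschitz dynamics and running cost, and draw periodic terminal functions from a Gaussian field of Mat\'ern type. With high probability, \emph{every} monotone operator that fits $n$ training value functions uniformly within $\delta$ has error at most $\delta+n^{-\beta}$ on a new sample, uniformly on a compact set of times and states. The exponent $\beta>0$ depends only on the law of the field, including its dimension $d$. No bound on the size of the network is needed, and shocks are allowed. For fields of smoothness greater than one, this bounds the error of a monotone physics-informed DeepONet by its uniform residuals on the training functions. For fields of smoothness greater than two, the worst error of an exact monotone fit at a fixed point has exact order $n^{-2/(d+2)}$ in probability, and $n^{-2/d}$ if the fit also commutes with constants. The worst-case rate is at best logarithmic if monotonicity is replaced by a Lipschitz bound with constant greater than one, or if a fixed viscosity is added to the equation.
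\end{abstract}

\end{frontmatter}

\section{Introduction}
The value function of a deterministic optimal control problem is the viscosity solution of a first-order Hamilton--Jacobi--Bellman (HJB) equation~\cite{BCD}. In many applications the dynamics stay fixed while the target changes, so that one equation has to be solved for many terminal functions. Operator learning, for instance with the deep operator network (DeepONet)~\cite{Lu} or its physics-informed version (PI-DeepONet)~\cite{WWP}, tries to pay for all these solutions at once.

Lee and Kim~\cite{LK} combined PI-DeepONet with the semi-discrete policy iteration of Tang, Tran and Zhang~\cite{TTZ}. Their algorithm is trained on randomly chosen terminal functions, and its purpose is to infer the value function for a new one. Their error analysis, however, assumes that the residual is small for every terminal function. It does not explain why accuracy on the training functions should carry over to any other. Later analyses of residuals of monotone schemes~\cite{BET,KKCK} concern one problem at a time.

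General theory is discouraging on this point. Lipschitz operators with Gaussian inputs cannot be learned at an algebraic rate in the worst case~\cite{KLM,AGM,Liu}. Algebraic rates are known for holomorphic operators and for operators that a given architecture approximates efficiently, with networks whose size is matched to the sample; see the survey~\cite{BFN}. For Hamilton--Jacobi equations, Lanthaler and Stuart~\cite{LS} bound the size of an approximating network while solutions are classical, and Blessing, Schmocker and Sgarabottolo~\cite{BSS} obtain approximation rates for structure-preserving networks. Xu, Han and Lai~\cite{XHL} prove generalization bounds in optimal control for networks of controlled size, when the inputs lie on a finite-dimensional manifold and the optimal control depends smoothly on them.

In this paper, we prove that one qualitative property can replace all control of the network. Let $\cS$ map a terminal function to its value function, and call an operator $\cN$ monotone if $g\le g'$ implies $\cN[g]\le\cN[g']$. Suppose that the dynamics and running cost are bounded and Lipschitz, and that $g^1,\dots,g^n,g$ are independent samples of a periodic Gaussian field of Mat\'ern type, of any positive smoothness. Theorem~\ref{thm:main} shows that for large $n$, with probability at least $1-n^{-\beta}$,
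\begin{equation}\label{eq:intro}
\|\cN[g]-\cS[g]\|_D\le \max_{k\le n}\|\cN[g^k]-\cS[g^k]\|_D+n^{-\beta}
\end{equation}
for all monotone $\cN$ simultaneously. Here $\|\cdot\|_D$ is the supremum over a compact set of times and states, and $\beta>0$ depends only on the law of the field. This is a counterpart for operator learning of the principle of Barles and Souganidis~\cite{BS} that monotone, stable and consistent schemes converge, with consistency tested only on a random sample. To our knowledge, no algebraic bound of this kind was known. For fields of smoothness greater than one, Corollary~\ref{cor:pi} applies it to the method of~\cite{LK} with a monotone architecture.

The estimate is not a consequence of the density of the sample, since the distance from $g$ to the nearest training function decays no faster than a power of $1/\log n$. Nor is it a general feature of monotone regression, whose worst-case rates deteriorate as the number of variables grows~\cite{HWCS}. In fact, \eqref{eq:intro} fails once a fixed viscosity is added to the equation (Theorem~\ref{thm:neg}). It holds because a deterministic value depends on the terminal function only through the nearly optimal endpoints. The main work is to control these endpoints at all scales, without any regularity of the value function.

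We do not compute $\beta$. At a fixed time and state, and for fields of smoothness greater than two, Theorem~\ref{thm:sharp} gives the exact order in probability of the worst error among exact monotone fits. It is $n^{-2/(d+2)}$, or $n^{-2/d}$ for operators that also commute with constants. Thus monotonicity overcomes the infinite dimension of the input, but not the curse of the state dimension $d$.

\subsection{Organization of paper}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} proves the generalization estimate and applies it to policy iteration. Section~\ref{sec:sharp} contains the exact rates and the counterexamples, and Section~\ref{sec:conc} lists what remains open.

\subsection{Notations}
\begin{itemize}
\item Functions on $\T^d=\R^d/\Z^d$ are identified with periodic functions on $\R^d$.
\item We fix a nonempty compact set $D\subset[0,T]\times\R^d$, write $z=(t,x)$, and put $\|v\|_D:=\sup_D|v|$.
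\item For $w_1,w_2:\T^d\to[-\infty,\infty]$, the order interval $[w_1,w_2]$ is the set of $g\in C(\T^d)$ with $w_1\le g\le w_2$. Inequalities between functions, including strict ones, hold at every point.
\item For $h>0$, we set
\begin{align*}
\nabla^h_iv(x)&:=\frac{v(x+he_i)-v(x-he_i)}{2h},\\
\Delta^hv(x)&:=\sum_{i=1}^d\frac{v(x+he_i)-2v(x)+v(x-he_i)}{h^2}.
\end{align*}
\item The positive constants $c$ and $C$ may change from line to line.
\end{itemize}

\section{Preliminary}\label{sec:pre}
\subsection{Optimal control and Hamilton--Jacobi--Bellman equation}
We assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The control set $U$ is a compact subset of a Euclidean space. The dynamics $f$ and the running cost $L$ are bounded and Lipschitz on $[0,T]\times\R^d\times U$.
\end{enumerate}
For $g\in C(\T^d)$, let
\[
\cS[g](t,x):=\inf_{u}\Big\{\int_t^TL(r,x_r,u_r)\,\de r+g(x_T)\Big\},
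\]
where $u:[t,T]\to U$ is measurable, $\dot x_r=f(r,x_r,u_r)$ and $x_t=x$. Then $V=\cS[g]$ is the viscosity solution of
\[
\partial_tV+H(t,x,D_xV)=0,\qquad V(T,\cdot)=g,
\]
with $H(t,x,p):=\min_{u\in U}\{p\cdot f(t,x,u)+L(t,x,u)\}$.

Let $\Lambda_z:\T^d\to(-\infty,\infty]$ be the lower semicontinuous envelope of the function that assigns to $y$ the infimal running cost of a trajectory from $z$ with $x_T=y$ modulo $\Z^d$. Minimizing over the endpoint last gives the representation behind max-plus methods~\cite{FM},
\begin{equation}\label{eq:minplus}
\cS[g](z)=\min_{y\in\T^d}\{\Lambda_z(y)+g(y)\}.
\end{equation}
By (A1) and Gronwall's inequality, for $0<a<1$ and $z,z'\in D$,
\begin{equation}\label{eq:holder}
\begin{aligned}
|\cS[g](z)|&\le C+\|g\|_\infty,\\
|\cS[g](z)-\cS[g](z')|&\le C(1+\|g\|_{C^a})|z-z'|^a.
\end{aligned}
\end{equation}
Theorems~\ref{thm:main} and~\ref{thm:sharp} use no other properties of the control problem.

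\subsection{Monotone operators and PI-DeepONet}
\begin{defn}
A map $\cN$ from $C(\T^d)$ to real functions on $D$ is \emph{monotone} if $g\le g'$ implies $\cN[g]\le\cN[g']$. It \emph{commutes with constants} if $\cN[g+\lambda]=\cN[g]+\lambda$ for all $\lambda\in\R$.
\end{defn}
The operator $\cS$ has both properties. A DeepONet with sensors $y_j$ has the form
\[
\mathcal H_\theta[g](z)=\sum_iB_i\big(g(y_1),g(y_2),\dots\big)\,T_i(z).
\]
It is monotone if the trunk outputs $T_i$ are nonnegative and the branch outputs $B_i$ are nondecreasing in each variable. The latter holds for branch nets of any width and depth built from nonnegative weights, nondecreasing activations, maxima and minima~\cite{Sill}.

For $h>0$, $N\ge\max\{1,\|f\|_\infty/2\}$ and a feedback $u=u(t,x)$, put
\[
\mathcal L^uv:=\partial_tv+L(t,x,u)+\nabla^hv\cdot f(t,x,u)+Nh\Delta^hv.
\]
For each training function $g^k$, the algorithm of~\cite{LK} alternates between two steps. It trains $v=\mathcal H_\theta[g^k]$ to satisfy $\mathcal L^uv=0$ and $v(T,\cdot)=g^k$, and it replaces $u$ by a pointwise minimizer of $\mathcal L^uv$.

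\subsection{Random terminal functions}
Let $\mu$ be the law of the stationary Gaussian field
\[
g(y)=\sum_{\xi\in\Z^d}\sigma_\xi Z_\xi\big(\cos(2\pi\xi\cdot y)+\sin(2\pi\xi\cdot y)\big),\qquad\sigma_\xi=\sigma_{-\xi}>0,
\]
where the $Z_\xi$ are independent standard normal variables. The training functions $g^1,\dots,g^n$ and the new function $g$ are independent with law $\mu$. Each result uses one of the following assumptions.
\begin{enumerate}[label=(A\arabic*),start=2]
\item For some $s>0$, $c(1+|\xi|)^{-s-d/2}\le\sigma_\xi\le C(1+|\xi|)^{-s-d/2}$.
\item For some $s>2$, $\sigma_\xi\le C(1+|\xi|)^{-s-d/2}$.
\end{enumerate}
We call (A2) a field of Mat\'ern type with smoothness $s$. It includes the covariance $(1-\Delta)^{-s-d/2}$. Assumption (A3) also allows the periodized squared-exponential kernel. In both cases $g\in C^a$ almost surely for all $a<s$.

We denote the Cameron--Martin space of $\mu$ by $\cE$. Under (A2), $\cE=H^\alpha(\T^d)$ with an equivalent norm, where $\alpha:=s+d/2$. We use two standard facts~\cite{Bog}. First, if $F$ is an almost surely finite measurable seminorm with $F(\varphi)\le\sigma\|\varphi\|_\cE$ on $\cE$, then $\E F<\infty$ and
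\begin{equation}\label{eq:conc}
\mu\{F>\E F+t\}\le e^{-t^2/(2\sigma^2)}\qquad(t>0).
\end{equation}
Second, the Cameron--Martin formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:shift}
\mu(\Gamma+\varphi)\ge\mu(\Gamma)^2e^{-\|\varphi\|_\cE^2}
\end{equation}
for every Borel set $\Gamma$ and every $\varphi\in\cE$.

\section{Main Results and Methodology}\label{sec:main}
\subsection{Bracketing a new terminal function}
Fix $z$ and a number $\lambda<\cS[g](z)$, and consider the obstacle $w:=\lambda-\Lambda_z$. By~\eqref{eq:minplus} we have $g>w$, and
\begin{equation}\label{eq:bracket}
\begin{aligned}
g'\in[w,g]&\quad\Longrightarrow\quad\cS[g'](z)\ge\lambda,\\
g'\in[g,2g-w]&\quad\Longrightarrow\quad\cS[g'](z)\le2\cS[g](z)-\lambda.
\end{aligned}
\end{equation}
For the second line, evaluate $\Lambda_z+g'$ at a minimizer of $\Lambda_z+g$. If $\lambda$ is close to $\cS[g](z)$ and each interval contains a training function, then the output of a monotone operator at $g$ is trapped between two nearly equal training values.

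We therefore need lower bounds on the measures of these two intervals. They are thin where $g$ comes close to $w$, and we know nothing about $w$ except that it is upper semicontinuous. We first show that a field which stays above an obstacle rarely comes close to it in many dyadic cubes. We then show that each such cube costs only a constant factor in measure.

\subsection{The measure of order intervals}
In this subsection (A2) holds, and all constants depend only on $\mu$.

We use the half-open dyadic subcubes $Q$ of the root $[0,1)^d$. A cube of level $j$ has side $\ell_Q=2^{-j}$, and its parent is denoted by $\hat Q$. The \emph{neighbors} of $Q$ are the cubes of the same level whose closures meet the closure of $Q$ on the torus, including $Q$ itself. A \emph{tree} is a finite set of cubes that contains the root and is closed under taking parents. A tree is determined by recording which children of each of its cubes are present, so there are at most $e^{Cm}$ trees with at most $m$ cubes.

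Choose smooth functions $\psi_Q$ with $0\le\psi_Q\le\ell_Q^s$, equal to $\ell_Q^s$ on $Q$, vanishing outside the neighbors of $Q$, and satisfying $|D^r\psi_Q|\le C_r\ell_Q^{s-r}$ for all $r$. At each point, at most $3^d$ of the $\psi_Q$ of a given level are nonzero. Fix an integer $q>\alpha$, and let $\cP$ be the space of polynomials of degree less than $q$. Define
\[
X_Q(g):=\langle g,\psi_Q\rangle_\cE,\qquad
\omega_Q(g):=\ell_Q^{-s}\min_{P\in\cP}\sup_Q|g-P|,
\]
except that $\omega_Q(g):=\|g\|_\infty$ for the root. Since $\psi_Q$ is smooth, $X_Q$ extends to a continuous linear functional on $C(\T^d)$. The next lemma collects standard estimates from the theory of Besov spaces.

\begin{lem}\label{lem:besov}
For all finite families $(a_Q)$, all $\varphi\in\cE$ and all cubes $Q$,
\[
\Big\|\sum a_Q\psi_Q\Big\|_\cE^2\le C\sum a_Q^2,\qquad
\sum_{Q}\omega_Q(\varphi)^2\le C\|\varphi\|_\cE^2,\qquad
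\E\,\omega_Q(g)\le C.
\]
\end{lem}
\begin{proof}
Let $\Pi_i$ be the projection onto the frequencies $2^i\le1+|\xi|<2^{i+1}$. Then $\|\varphi\|_\cE^2$ is comparable to $\sum_i2^{2i\alpha}\|\Pi_i\varphi\|_{L^2}^2$.

Let $F_j$ be the part of $\sum a_Q\psi_Q$ of level $j$, and let $A_j$ be the Euclidean norm of its coefficients. Bounded overlap gives $\|F_j\|_{L^2}\le C2^{-j\alpha}A_j$ and $\|F_j\|_{H^q}\le C2^{j(q-\alpha)}A_j$. Hence $2^{i\alpha}\|\Pi_iF_j\|_{L^2}\le C2^{-c|i-j|}A_j$, and Young's convolution inequality gives the first estimate.

For the other two estimates, the root is covered by the Sobolev embedding and by $\E\|g\|_\infty<\infty$. Let $Q$ have level $j\ge1$. The scaled Sobolev and Poincar\'e inequalities give
\begin{align}
\omega_Q(\varphi)&\le C2^{-j(q-\alpha)}\|D^q\varphi\|_{L^2(Q)},\label{eq:low}\\
\sup_{Q'}|\varphi|&\le C2^{id/2}\big(\|\varphi\|_{L^2(Q')}+2^{-iq}\|D^q\varphi\|_{L^2(Q')}\big),\label{eq:high}
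\end{align}
where $Q'$ is any cube of level $i$. Apply~\eqref{eq:low} to $\Pi_i\varphi$ if $i\le j$, and apply~\eqref{eq:high} to $\Pi_i\varphi$ on the subcubes of $Q$ if $i>j$. We obtain
\[
\Big(\sum_{Q\text{ of level }j}\omega_Q(\Pi_i\varphi)^2\Big)^{1/2}
\le C\min\{2^{(i-j)(q-\alpha)},2^{(j-i)s}\}\,2^{i\alpha}\|\Pi_i\varphi\|_{L^2}.
\]
The second estimate follows from the triangle inequality and Young's inequality.

Finally, $\E|D^r\Pi_ig(y)|^2\le C2^{2i(r-s)}$ for $r=0,q$. If $i\le j$, then~\eqref{eq:low} gives $\E\,\omega_Q(\Pi_ig)\le C2^{(i-j)(q-s)}$. If $i>j$, then~\eqref{eq:high} and Jensen's inequality give $\E\sup_{Q'}|\Pi_ig|^p\le C_p2^{-isp}$ for $p\ge2$. Since $Q$ contains $2^{(i-j)d}$ cubes $Q'$, we get $\E\,\omega_Q(\Pi_ig)\le C_p2^{(i-j)(d/p-s)}$. Choose $p>d/s$ and sum over $i$.
\end{proof}

\begin{lem}\label{lem:trees}
There is $K\ge1$ such that, for every integer $m\ge1$, the set
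\[
G_m:=\Big\{g:\ \sum_{Q\in\cT}\big(\omega_Q(g)+|X_Q(g)|\big)\le Km\ \text{ for all trees with }|\cT|\le m\Big\}
\]
has measure at least $1-e^{-m}$.
\end{lem}
\begin{proof}
By duality, the first estimate of Lemma~\ref{lem:besov} gives $\sum_QX_Q(\varphi)^2\le C\|\varphi\|_\cE^2$. It also gives $\E|X_Q|\le C$. For a fixed tree, the sum defining $G_m$ is therefore a seminorm with mean at most $Cm$, bounded on $\cE$ by $C\sqrt m\,\|\cdot\|_\cE$. By~\eqref{eq:conc}, it exceeds $Km$ with probability at most $e^{-cK^2m}$ when $K$ is large. Take a union bound over the $e^{Cm}$ trees.
\end{proof}

From now on, an \emph{obstacle} is any upper semicontinuous function $w:\T^d\to[-\infty,\infty)$.

\begin{defn}
Given an obstacle $w$, put $b_Q(g):=\ell_Q^{-s}\inf_Q(g-w)$. For $g>w$ and $\tau>0$, the \emph{contact tree} $\cA_\tau(g)$ consists of the root and all cubes with $b_Q(g)\le\tau$.
\end{defn}
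This is a tree, because $b_{\hat Q}\le2^{-s}b_Q$ and $\min(g-w)>0$. If $2^{rs}\ge3$, every cube of $\cA_{3\tau}(g)$ lies at most $r$ generations below a cube of $\cA_\tau(g)$. Hence
\begin{equation}\label{eq:doubling}
|\cA_{3\tau}(g)|\le C_1|\cA_\tau(g)|
\end{equation}
with an integer $C_1$ that does not depend on $\tau$.

\begin{prop}[Size of the contact tree]\label{prop:contact}
There is $\tau>0$ such that, for every obstacle $w$ and every $m\ge1$,
\[
\mu\{g:\ g>w,\ |\cA_\tau(g)|\ge m\}\le Ce^{-cm}.
\]
\end{prop}
\begin{proof}
We push the field down wherever it is close to the obstacle. Each push expands volume by a fixed factor, while its cost in Gaussian density is small with $\tau$. Configuration-dependent shifts with a controlled Jacobian have been used in statistical mechanics~\cite{Ric,MP}; here they are composed across scales.

\emph{Step 1: a change of variables.} Let $\eta:=(1-2^{-s})3^{-d-1}$ and
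\[
\Theta_Q(g):=g-\eta\,(2\tau-b_Q(g))_+\,\psi_Q.
\]
This is the identity if $w=-\infty$ on $Q$. Otherwise $b_Q$ is finite and Lipschitz on $C(\T^d)$, and $b_Q(g+t\psi_Q)=b_Q(g)+t$. Thus $\Theta_Q$ preserves every line parallel to $\psi_Q$ and acts on it by $b\mapsto b-\eta(2\tau-b)_+$.

Fix $J$, and let $\cE_J$ be the span of the $\psi_Q$ of level at most $J$. On each translate of $\cE_J$, each of the corresponding maps $\Theta_Q$ is a bi-Lipschitz bijection. Almost everywhere, its Jacobian is $1+\eta$ where $b_Q<2\tau$ and $1$ elsewhere. Let $\Theta$ be the composition of all these maps, with finer cubes applied first. Write
\[
\Theta(g)=g-\sum_Qa_Q(g)\psi_Q,
\]
where $a_Q(g)\ge0$ is the coefficient used at the step $Q$. The field is the sum of a standard Gaussian vector in $\cE_J$ and an independent remainder. Conditioning on the remainder and changing variables in $\cE_J$, we find
\begin{equation}\label{eq:cov}
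\int(1+\eta)^{\#\{Q:\,a_Q>0\}}\exp\Big(\sum a_QX_Q-\frac12\Big\|\sum a_Q\psi_Q\Big\|_\cE^2\Big)\de\mu=1.
\end{equation}

\emph{Step 2: the cubes that move.} Let $g>w$. We claim that $a_Q\le3\eta\tau$ for all $Q$. Suppose this holds before the step $Q$, of level $j$. The earlier steps have then lowered $g$, at any point, by at most
\[
3\eta\tau\cdot3^d\sum_{i\ge j}2^{-is}=\tau\ell_Q^s.
\]
So the value of $b_Q$ used at this step lies in $[b_Q(g)-\tau,b_Q(g)]$. In particular it exceeds $-\tau$, which proves the claim by induction. We also see that $a_Q>0$ if $b_Q(g)\le\tau$, and that $a_Q=0$ if $b_Q(g)>3\tau$.

\emph{Step 3: conclusion.} Consider the set of $g\in G_{C_1m}$ such that $g>w$, $|\cA_\tau(g)|=m$, and all cubes of $\cA_\tau(g)$ have level at most $J$. On this set at least $m-1$ coefficients are positive. By~\eqref{eq:doubling}, Step~2 and Lemma~\ref{lem:besov},
\[
\Big|\sum a_QX_Q\Big|+\frac12\Big\|\sum a_Q\psi_Q\Big\|_\cE^2\le(3\eta\tau K+C\tau^2)C_1m.
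\]
None of $\eta,K,C,C_1$ depends on $\tau$. We fix $\tau$ so small that the right side is at most $\frac m2\log(1+\eta)$. By~\eqref{eq:cov}, the set has measure at most $(1+\eta)^{1-m/2}$. Letting $J\to\infty$ and using Lemma~\ref{lem:trees},
\[
\mu\{g>w,\ |\cA_\tau(g)|=m\}\le(1+\eta)^{1-m/2}+e^{-C_1m}.
\]
Summing over $m$ finishes the proof.
\end{proof}

\begin{prop}[Measure of order intervals]\label{prop:interval}
There are $\gamma>0$ and $C$ such that, for every obstacle $w$ and every $p\in(0,1)$,
\[
\mu\Big\{g:\ g>w,\ \min\big\{\mu([w,g]),\ \mu([g,2g-w])\big\}<p\Big\}\le Cp^\gamma.
\]
\end{prop}
\begin{proof}
Fix $\tau$ as in Proposition~\ref{prop:contact}, an integer $m\ge1$, and a tree $\cA$ with $|\cA|\le m$. Let $\Omega_\cA:=\{g>w:\ \cA_\tau(g)=\cA\}$.

\emph{Step 1: a smooth function inside the gap.} The neighbors of the cubes of $\cA$ form a tree $\cA^*$ with at most $3^dm$ cubes. Let $\cW$ consist of the children of cubes of $\cA^*$ that are not in $\cA^*$. Then $\cW$ is a partition of the torus and $|\cW|\le6^dm$. No neighbor of a cube $Q\in\cW$ belongs to $\cA$. Hence $g-w>\tau\ell_Q^s$ wherever $\psi_Q>0$, for all $g\in\Omega_\cA$. Set
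\[
W:=c_0\sum_{Q\in\cW}\psi_Q,\qquad c_0:=\tfrac12\tau(1-2^{-s})3^{-d}.
\]
Given $y$, let $Q\in\cW$ be a largest cube with $\psi_Q(y)>0$. Summing over the levels gives $W(y)\le\tau\ell_Q^s/2$. Together with Lemma~\ref{lem:besov}, this yields
\begin{equation}\label{eq:W}
\begin{gathered}
2W\le g-w\quad(g\in\Omega_\cA),\\
W\ge c_0\ell_Q^s\ \text{ on }Q\in\cW,\qquad\|W\|_\cE^2\le Cm.
\end{gathered}
\end{equation}

\emph{Step 2: an adaptive partition.} Put $K':=(1+2^d)K$, and choose an integer $r\ge0$ with $2(K'+1)2^{-rs}\le c_0$. Start from the tree formed by $\cA^*$, $\cW$, and the first $r$ generations of descendants of $\cW$. It has at most $m_0:=C_2m$ cubes, where $C_2$ is an integer. Let $m':=(1+2^d)m_0$ and $g\in G_{m'}$. As long as some leaf has $\omega_Q(g)>K'$, add all its children. This process stops in fewer than $m_0$ steps. Otherwise we would obtain a tree with at most $m'$ cubes on which $\sum\omega_Q(g)>K'm_0=Km'$.

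The final tree $\cT(g)$ has at most $m'$ cubes. Its leaves partition the torus. Each leaf has $\omega_Q(g)\le K'$ and lies at least $r$ generations below a cube of $\cW$.

\emph{Step 3: coding.} We encode $g$ by local polynomials, in the manner of~\cite{KT,BiS}. For a cube $Q$ with lowest corner $y_Q$, consider the lattice of polynomials $\ell_Q^sP((y-y_Q)/\ell_Q)$, where $P\in\cP$ has coefficients in $(\dim\cP)^{-1}\Z$. For $Q\in\cT(g)$, let $P_Q$ be the first element, in a fixed enumeration of this lattice, such that
\begin{equation}\label{eq:PQ}
\sup_Q|g-P_Q|\le(\omega_Q(g)+1)\ell_Q^s.
\end{equation}
For the root take $P_Q=0$. Put $n_Q:=\lceil\omega_Q(g)\rceil+1$. The \emph{code} of $g$ consists of $\cT(g)$ and all the $n_Q$ and $P_Q$.

There are at most $e^{Cm}$ choices of the tree. Since $\sum n_Q\le(K+2)m'$, there are at most $e^{Cm}$ choices of the positive integers $n_Q$. Moreover,
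\[
\sup_Q|P_Q-P_{\hat Q}|\le(n_Q+2^sn_{\hat Q})\ell_Q^s.
\]
All norms on $\cP$ are equivalent, so this leaves at most $e^{C(n_Q+n_{\hat Q})}$ choices of $P_Q$ once $P_{\hat Q}$ is known. In total there are at most $e^{Cm}$ codes.

If $g$ and $g'$ have the same code, then~\eqref{eq:PQ} gives $|g-g'|\le2(K'+1)\ell_Q^s$ on each leaf $Q$. By~\eqref{eq:W} and the choice of $r$, it follows that $|g-g'|\le W$ everywhere.

\emph{Step 4: shifting a cell.} Partition each set $\Omega_\cA\cap G_{m'}$ according to the code. As $\cA$ ranges over the trees with at most $m$ cubes, we obtain at most $e^{C_3m}$ Borel cells. The cells of measure less than $e^{-(C_3+1)m}$ have total measure at most $e^{-m}$. Let $g$ belong to one of the other cells $\Gamma$, and let $W$ be the associated function. By Step~3 and~\eqref{eq:W},
\begin{align*}
\Gamma-W&\subset[g-2W,g]\subset[w,g],\\
\Gamma+W&\subset[g,g+2W]\subset[g,2g-w].
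\end{align*}
By~\eqref{eq:shift}, both intervals have measure at least $e^{-C_4m}$. In view of Proposition~\ref{prop:contact} and Lemma~\ref{lem:trees}, this holds for all $g>w$ outside a set of measure at most $Ce^{-cm}$. If $p\le e^{-C_4}$, take $m=\lfloor\log(1/p)/C_4\rfloor$. Larger values of $p$ are covered by increasing $C$.
\end{proof}

\subsection{Error analysis}
For an operator $\cN$, denote its training errors by
\[
\delta_k:=\|\cN[g^k]-\cS[g^k]\|_D,\qquad k=1,\dots,n.
\]

\begin{thm}[Generalization of monotone operators]\label{thm:main}
Assume (A1) and (A2). There are $A\ge1$, depending only on $\mu$, and $\epsilon_0>0$, depending on $\mu$, $D$ and the control problem, with the following property. If $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-A}$, then with probability at least $1-\epsilon$ over $(g^1,\dots,g^n,g)$, all monotone operators $\cN$ satisfy
\begin{equation}\label{eq:main}
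\|\cN[g]-\cS[g]\|_D\le\epsilon+\min\Big\{\max_{k}\delta_k,\ \frac{\epsilon^{-A}}{n}\sum_{k=1}^n\delta_k\Big\}.
\end{equation}
In particular, for large $n$, \eqref{eq:intro} holds with $\beta=1/A$ and probability at least $1-n^{-\beta}$.
\end{thm}
\begin{proof}
Fix $0<a<\min\{s,1\}$ and let $\cK:=\{\varphi:\|\varphi\|_{C^a}\le1/\epsilon\}$. By~\eqref{eq:conc}, the complement of $\cK$ has measure at most $Ce^{-c/\epsilon^2}$. Choose an $\epsilon^{3/a}$-net $D_0\subset D$ with at most $C\epsilon^{-3(d+1)/a}$ points. Let $\varphi\in\cK$ and $z\in D$, and let $z_0\in D_0$ be nearest to $z$. For small $\epsilon$, \eqref{eq:holder} gives
\begin{equation}\label{eq:net}
|\cS[\varphi](z_0)|\le2/\epsilon,\qquad|\cS[\varphi](z)-\cS[\varphi](z_0)|\le\epsilon/4.
\end{equation}

Consider the obstacles $w=\lambda-\Lambda_{z_0}$ with $z_0\in D_0$, $\lambda\in\frac\epsilon2\Z$ and $|\lambda|\le3/\epsilon$. There are at most $C\epsilon^{-B}$ of them, where $B:=2+3(d+1)/a$. Set
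\[
p:=\epsilon^{(B+2)/\gamma},\qquad A:=1+(B+2)/\gamma.
\]
By Proposition~\ref{prop:interval}, the following holds outside an event of probability at most $C\epsilon^2$. We have $g\in\cK$, and for each of these obstacles with $w<g$, both sets
\begin{equation}\label{eq:sets}
[w,g]\cap\cK\qquad\text{and}\qquad[g,2g-w]\cap\cK
\end{equation}
have measure at least $p/2$. Condition on such a $g$. By the Chernoff bound, each of the sets~\eqref{eq:sets} contains at least $np/4$ training functions, except on an event of probability at most $C\epsilon^{-B}e^{-np/16}$. Since $np\ge1/\epsilon$, the total probability excluded is at most $\epsilon$ when $\epsilon$ is small. The remaining event does not involve $\cN$.

On this event, let $\cN$ be monotone and let $\delta$ be the minimum in~\eqref{eq:main}. Since $4/p\le\epsilon^{-A}$, each set~\eqref{eq:sets} contains a training function with $\delta_k\le\delta$. Given $z\in D$, take the nearest $z_0\in D_0$ and the level $\lambda\in\frac\epsilon2\Z$ with $\lambda<\cS[g](z_0)\le\lambda+\epsilon/2$. Choose such training functions $g^k\le g\le g^l$ for the corresponding obstacle. By~\eqref{eq:bracket} and~\eqref{eq:net},
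\[
\cS[g^k](z)\ge\cS[g](z)-\epsilon,\qquad\cS[g^l](z)\le\cS[g](z)+\epsilon.
\]
Since $\cN[g^k]\le\cN[g]\le\cN[g^l]$, we conclude that $|\cN[g](z)-\cS[g](z)|\le\epsilon+\delta$.
\end{proof}

\begin{rem}
The proof also gives an error certificate for a network that is not monotone. With $\delta=\max_k\delta_k$, we always have
\[
\max_{k:\,g^k\le g}\cN[g^k]-\delta\le\cS[g]\le\min_{k:\,g^k\ge g}\cN[g^k]+\delta.
\]
On the event of Theorem~\ref{thm:main}, the two bounds differ by at most $2\epsilon+4\delta$. Moreover, any control that is optimal from $z$ for the upper training function $g^l$ is $\epsilon$-optimal for $g$.
\end{rem}

We now return to policy iteration. Let $v^k:=\mathcal H_\theta[g^k]$, and let $u^k$ be the last policy evaluated for $g^k$. We assume that $v^k$ and $\partial_tv^k$ are bounded and continuous on $[0,T]\times\R^d$, and that $u^k$ is Borel. Put
\begin{gather*}
\epsilon_1:=\max_k\|\mathcal L^{u^k}v^k\|_\infty,\qquad\epsilon_2:=\max_k\|v^k(T,\cdot)-g^k\|_\infty,\\
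\epsilon_3:=\max_k\Big\|\mathcal L^{u^k}v^k-\min_{u\in U}\mathcal L^uv^k\Big\|_\infty,
\end{gather*}
where the norms are suprema over all points. The first two quantities are the residuals of~\cite{LK}, restricted to the training functions. The third is the gain from one more policy improvement.

\begin{cor}\label{cor:pi}
Assume (A1), and (A2) with $s>1$. For large $n$, with probability at least $1-2n^{-\beta}$, every monotone $\mathcal H_\theta$ as above satisfies
\[
\|\mathcal H_\theta[g]-\cS[g]\|_D\le T(\epsilon_1+\epsilon_3)+\epsilon_2+C\sqrt{Nh\log n}+n^{-\beta}.
\]
The constant $C$ depends only on $\mu$ and the control problem.
\end{cor}
\begin{proof}
Fix $k$ and $z=(t,x)$. For a Borel feedback $u$, let $Y$ start at $x$ at time $t$ and jump by $\pm he_i$ at the rates $(N\pm f_i(r,Y_r,u)/2)/h\ge0$. Its generator is $f\cdot\nabla^h+Nh\Delta^h$. Let $J^h(u)$ be its expected running cost plus $\E\,g^k(Y_T)$. Dynkin's formula gives
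\[
J^h(u)=v^k(z)+\E\int_t^T\mathcal L^uv^k(r,Y_r)\,\de r+\E\big[g^k(Y_T)-v^k(T,Y_T)\big].
\]
Consequently, for every $u$,
\[
J^h(u^k)-T\epsilon_1-\epsilon_2\le v^k(z)\le J^h(u)+T(\epsilon_1+\epsilon_3)+\epsilon_2.
\]
The process $M_r=Y_r-x-\int_t^rf$ is a martingale with $\E\sup_r|M_r|^2\le8dNhT$. By Gronwall's inequality, $Y$ stays within $C\sup_r|M_r|$ of the solution of the state equation driven by the realized control $r\mapsto u(r,Y_r)$. Their expected costs therefore differ by at most
\[
e_k:=C(1+\|Dg^k\|_\infty)\sqrt{Nh}.
\]
Hence $J^h(u^k)\ge\cS[g^k](z)-e_k$, while open-loop controls give $\inf_uJ^h(u)\le\cS[g^k](z)+e_k$. Thus $\delta_k\le T(\epsilon_1+\epsilon_3)+\epsilon_2+e_k$. By~\eqref{eq:conc}, $\max_k\|Dg^k\|_\infty\le C\sqrt{\log n}$ with probability at least $1-1/n$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
Monotonicity does not prevent small residuals. Suppose that $f$ and $L$ are periodic in $x$. Let $V^k$ solve $\min_u\mathcal L^uV^k=0$ with $V^k(T,\cdot)=g^k$, which is a Lipschitz differential equation in $C(\T^d)$. Let the $T_i$ be products of Bernstein polynomials in $t$ and periodic hat functions in $x$, with nodes $z_i$. Under refinement, $\sum_iV^k(z_i)T_i$ converges uniformly to $V^k$, together with its time derivative. For a fixed trunk, take the monotone branch net
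\[
B_i:=\max_k\min_j\{V^k(z_i)+g(y_j)-g^k(y_j)\}.
\]
The comparison principle for the scheme gives $V^k+\min(g^l-g^k)\le V^l$. So the value of $B_i$ at $g^l$ tends to $V^l(z_i)$ as the sensors become dense. With minimizing policies $u^k$, we have $\epsilon_3=0$, and $\epsilon_1,\epsilon_2$ can be made arbitrarily small.
\end{rem}

\section{Sharpness of the results}\label{sec:sharp}
\subsection{The exact rate at a fixed point}
Fix $z\in D$ and write $\Phi(g):=\cS[g](z)$. We say that $\cN$ is an \emph{exact fit} if $\cN[g^k]=\cS[g^k]$ for all $k$. Let $R_1(g)$ be the supremum of $|\cN[g](z)-\Phi(g)|$ over all monotone exact fits. Let $R_2(g)$ be the supremum over those that also commute with constants. Define
\begin{align*}
I_1^-&:=\{g':\ g'\le g,\ \Phi(g')\ge\Phi(g)-\epsilon\},\\
I_1^+&:=\{g':\ g'\ge g,\ \Phi(g')\le\Phi(g)+\epsilon\},
\end{align*}
and $I_2^\pm:=I_1^\pm+\R$. Then
\begin{equation}\label{eq:iff}
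R_i(g)\le\epsilon\quad\Longleftrightarrow\quad\text{each of $I_i^-$ and $I_i^+$ contains some $g^k$}.
\end{equation}
The implication from right to left is immediate. For the converse, consider the envelopes of McShane type~\cite{McS}
\begin{equation}\label{eq:env}
\max_k\big\{\cS[g^k]-\lambda\|(g^k-g)_+\|_\infty\big\},\qquad\max_k\big\{\cS[g^k]+\min(g-g^k)\big\},
\end{equation}
where $\lambda\ge1$. Both are monotone exact fits, and the second commutes with constants. Letting $\lambda\to\infty$ in the first shows that $R_1(g)\le\epsilon$ forces some $g^k\in I_1^-$. The second does the same for $I_2^-$. The symmetric upper envelopes handle $I_i^+$.

Let $\rho(y):=\sum_{j=1}^d\sin^2(\pi y_j)$, which is comparable to the squared distance from $y$ to $0$ in $\T^d$. We will use the growth condition
\begin{equation}\label{eq:growth}
\Lambda_z(y)+g(y)\ge\Phi(g)+\kappa\rho(y-y^*)\qquad\text{for all }y,
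\end{equation}
where $y^*$ is a minimizer in~\eqref{eq:minplus}. The next lemma is a quantitative form of a familiar consequence of Alexandrov's theorem.

\begin{lem}\label{lem:growth}
Assume (A3). For each $\eta>0$ there is $\kappa>0$, depending only on $\mu$ and $\eta$, such that~\eqref{eq:growth} holds with probability at least $1-\eta$.
\end{lem}
\begin{proof}
Let $\iota(y):=(\cos2\pi y_j,\sin2\pi y_j)_{j\le d}\in\R^{2d}$. Write $g=\hat g+p\cdot\iota$, where $p$ is a nondegenerate Gaussian vector independent of $\hat g$, and fix $\hat g$. The function $F(p):=-\Phi(\hat g+p\cdot\iota)$ is convex and $\sqrt d$-Lipschitz. Its Laplacian $\nu$ is therefore a nonnegative measure that gives mass at most $Cr^{2d-1}$ to each ball of radius $r$. Put
\[
M(p):=\sup_{r>0}r^{-2d}\nu(B_r(p)).
\]
Radii $r\ge1$ contribute at most $C$. By the weak-type maximal inequality, the set $\{p\in B_R(0):M(p)>\lambda\}$ has volume at most $C_R/\lambda$ for $\lambda>C$. So there is $\lambda=\lambda(\mu,\eta)$ such that $M(p)\le\lambda$ with probability at least $1-\eta$.

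For such a $p$ and a minimizer $y^*$, the function $F_0(b):=F(p+b)-F(p)+b\cdot\iota(y^*)$ is convex and nonnegative, and $F_0(0)=0$. Its mean over the sphere $|b|=r$ is
\[
C\int_0^rt^{1-2d}\nu(B_t(p))\,\de t\le C\lambda r^2.
\]
The sub-mean value inequality now gives $F_0(b)\le\lambda'|b|^2$ with $\lambda'=C\lambda$. Hence, for all $y$ and $b$,
\[
\Lambda_z(y)+g(y)-\Phi(g)\ge b\cdot(\iota(y^*)-\iota(y))-\lambda'|b|^2.
\]
Maximizing over $b$ and using $|\iota(y)-\iota(y^*)|^2=4\rho(y-y^*)$ gives~\eqref{eq:growth} with $\kappa=1/\lambda'$.
\end{proof}

Set $a_1:=1+d/2$ and $a_2:=d/2$. In the following proposition $g$ is deterministic, so it also applies to terminal functions that are not drawn from $\mu$.

\begin{prop}\label{prop:jets}
Assume (A3). Let $\cK\subset C^2(\T^d)$ be compact and let $\kappa>0$. There are $c,C,\epsilon_0>0$, depending only on $\mu,\cK,\kappa$, such that for $g\in\cK$, $0<\epsilon\le\epsilon_0$ and $i=1,2$,
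\[
\mu(I_i^-)\le C\epsilon^{a_i}.
\]
If $g$ also satisfies~\eqref{eq:growth}, then $\mu(I_i^\pm)\ge c\epsilon^{a_i}$.
\end{prop}
\begin{proof}
The translates of the elements of $\cK$ form a compact set. By stationarity we may therefore assume that $y^*=0$. Let $g'$ have law $\mu$, and put $r:=g'-g$, $\zeta_0:=r(0)$ and $\zeta:=Dr(0)$. By stationarity, $\zeta_0$ and $\zeta$ are independent. They are Gaussian, with bounded means and fixed nondegenerate covariances. Gaussian regression gives
\[
r=\zeta_0\chi_0+\zeta\cdot\chi+\tilde r,
\]
where $\tilde r$ is independent of $(\zeta_0,\zeta)$. Here $\chi_0$ and $\chi$ are fixed $C^2$ functions with $\chi_0(0)=1$, $D\chi_0(0)=0$, $\chi(0)=0$ and $D\chi(0)=\mathrm{Id}$.

The remainder $\tilde r$ takes values in the space $C^2_*$ of $C^2$ functions whose value and gradient vanish at $0$. Since $\cE$ contains all trigonometric polynomials, $\mu$ has full support in $C^2$. So $\tilde r$ is a fixed Gaussian field with full support in $C^2_*$, shifted by an element of a compact set. Also $|\varphi|\le C\|\varphi\|_{C^2}\,\rho$ for $\varphi\in C^2_*$. It follows that, for either sign,
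\[
\kappa\rho/4\le\pm\tilde r\le3\kappa\rho/4
\]
with probability at least $c$. If $|\zeta_0|\le c$ and $|\zeta|\le c\sqrt\epsilon$, with $c$ small, then
\[
|\zeta_0\chi_0+\zeta\cdot\chi-\zeta_0|\le C|\zeta_0|\rho+C|\zeta|\sqrt\rho\le\kappa\rho/4+\epsilon/4.
\]
If moreover $\pm\zeta_0\in[\epsilon/4,\epsilon/2]$, we obtain $0\le\pm r\le\kappa\rho+\epsilon$. By~\eqref{eq:minplus} and~\eqref{eq:growth}, this implies $g'\in I_1^\pm$. Without the last condition on $\zeta_0$, the same bounds hold for $r-\zeta_0\pm\epsilon/4$, so that $g'\in I_2^\pm$. Independence gives both lower bounds.

Conversely, let $g'\in I_2^-$. For some constant $\lambda$ we have $r+\lambda\le0$ and $\Phi(g'+\lambda)\ge\Phi(g)-\epsilon$. Evaluating~\eqref{eq:minplus} at $y^*=0$ gives $r(0)+\lambda\ge-\epsilon$, and hence $r\le r(0)+\epsilon$ on $\R^d$. Taylor's formula then gives $|\zeta|^2\le2\epsilon\|D^2r\|_\infty$. Therefore
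\[
|\zeta|^2\le C\epsilon\,(1+|\zeta_0|+\|\tilde r\|_{C^2}).
\]
The vector $\zeta$ has a bounded density and is independent of the right side. So this event has probability at most $C\epsilon^{d/2}$. If $g'\in I_1^-$, we may take $\lambda=0$. Then also $|\zeta_0|\le\epsilon$, which contributes a further factor $C\epsilon$.
\end{proof}

\begin{thm}[Exact rates]\label{thm:sharp}
Assume (A1) and (A3). For each $\eta\in(0,1)$ there are $C_\eta$ and $n_\eta$, depending only on $\mu$ and $\eta$, such that for every $z\in D$ and $n\ge n_\eta$, with probability at least $1-\eta$,
\begin{align*}
C_\eta^{-1}n^{-2/(d+2)}&\le R_1(g)\le C_\eta n^{-2/(d+2)},\\
C_\eta^{-1}n^{-2/d}&\le R_2(g)\le C_\eta n^{-2/d}.
\end{align*}
\end{thm}
\begin{proof}
By tightness and Lemma~\ref{lem:growth}, there are a compact set $\cK\subset C^2$ and $\kappa>0$ such that $g$ belongs to $\cK$ and satisfies~\eqref{eq:growth} with probability at least $1-\eta/2$. For such a $g$ and $\epsilon\le\epsilon_0$, \eqref{eq:iff} and Proposition~\ref{prop:jets} give
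\[
\mathbb P(R_i\le\epsilon\mid g)\le Cn\epsilon^{a_i},\qquad\mathbb P(R_i>\epsilon\mid g)\le2e^{-cn\epsilon^{a_i}}.
\]
Take $\epsilon=C_\eta^{-1}n^{-1/a_i}$ in the first bound and $\epsilon=C_\eta n^{-1/a_i}$ in the second, with $C_\eta$ large.
\end{proof}

\subsection{Failure without monotonicity or with viscosity}
The operator $\cS$ is $1$-Lipschitz in the supremum norm. One might hope that nearly the same stability of $\cN$ could replace monotonicity, or that smoothing the equation would help. Neither is true. For $\nu>0$, let $\cS^\nu[g]$ be the bounded solution of
\[
\partial_tV+H(t,x,D_xV)+\nu\Delta V=0,\qquad V(T,\cdot)=g.
\]

\begin{thm}\label{thm:neg}
Assume (A1) and (A2), and let $n\ge2$. Given the training functions, one can construct operators with the following properties, where the inequalities hold with probability at least $1-1/n$ and $c>0$ does not depend on $n$.
\begin{enumerate}[label=(\roman*)]
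\item For each $\eta>0$, an exact fit $\cN$ that is $(1+\eta)$-Lipschitz in the supremum norm, commutes with constants, and satisfies
\[
\cN[g]-\cS[g]\ge c\,\eta\,(\log n)^{-s/d-1/2}\qquad\text{on }D.
\]
\item For each $\nu>0$, a monotone $\cN$ that commutes with constants, agrees with $\cS^\nu$ on the training functions, and satisfies
\[
\cS^\nu[g](z)-\cN[g](z)\ge c\,(\log n)^{-s/d-1/2}
\]
at each $z=(t,x)\in D$ with $t<T$. Here $c$ also depends on $\nu$ and $t$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $d_n(g):=\min_k\min_{\lambda\in\R}\|g-g^k-\lambda\|_{L^1(\T^d)}$. Consider the $m=\lceil2\log n\rceil$ lowest nonzero frequencies. The corresponding coefficients of $g-g^k$ are independent centered normal variables with standard deviations at least $cm^{-\alpha/d}$. Each is bounded in absolute value by $\sqrt2\,\|g-g^k-\lambda\|_{L^1}$. For a small $c'$, they are all at most $c'm^{-\alpha/d}$ in absolute value with probability at most $e^{-m}$. A union bound over $k$ shows that
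\[
d_n(g)\ge c(\log n)^{-s/d-1/2}
\]
with probability at least $1-1/n$. For (i), take $\cN[g]:=\cS[g]+\eta\,d_n(g)$.

For (ii), take the second envelope in~\eqref{eq:env}, with $\cS^\nu$ in place of $\cS$. By the comparison principle, it agrees with $\cS^\nu$ on the training functions. Since $H$ is Lipschitz in $p$, the function
\[
v:=\cS^\nu[g]-\cS^\nu[g^k]-\min(g-g^k)
\]
solves $\partial_tv+b\cdot D_xv+\nu\Delta v=0$ for a measurable drift with $|b|\le\|f\|_\infty$. Its terminal value is periodic and nonnegative, with $L^1$ norm at least $d_n(g)$. By Aronson's theorem~\cite{Aro}, the fundamental solution of such an equation is at least $c(T-t)^{-d/2}e^{-C|x-y|^2/(T-t)}$, with constants depending only on $d,\nu,T$ and the bound on $b$. Hence $v(z)\ge c\,d_n(g)$ for every $k$, which proves (ii).
\end{proof}

\section{Conclusion}\label{sec:conc}
For deterministic optimal control with periodic Mat\'ern terminal functions, an operator that respects the comparison principle and fits its training data generalizes at an algebraic rate, however large the network is. For monotone architectures, this supplies the step from the training functions to a new terminal function in the method of~\cite{LK}.

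Several questions remain. The best exponent in the uniform estimate is unknown, and our proof of that estimate does not cover analytic fields. Corollary~\ref{cor:pi} uses uniform residuals, and we have not addressed the sampling of collocation points or the convergence of the optimizer. Finally, the representation~\eqref{eq:minplus} is not available for differential games, so nonconvex Hamiltonians lie outside our argument.

\end{document}
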